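# Equality between two residual sums of squares under convex penalties and a characterization of general ridge estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted and unweighted residual sums of squares of general ridge estimators can agree for every observation even though the covariance matrix is not the identity. We ask which convex penalties share this property. For an arbitrary convex penalty vanishing only at the origin, we determine all covariance matrices that give the equality when the tuning parameter is sufficiently small. Each is obtained from the identity by explicitly rescaling directions in which the penalty is exactly a ridge penalty. No smoothness is assumed. Under a condition met by most standard penalties, and for almost every design, the description extends to all tuning parameters outside a discrete set. It follows that general ridge penalties are the only ones for which almost every design admits a nontrivial solution. For them, almost every design admits exactly $2^k$ solutions, where $k$ is the number of regressors.

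**Keywords**: Convex penalty, General linear model, Gradient flow, Residual sum of squares, Ridge estimator

**Mathematics Subject Classification**: 62J05, 62J07, 26B25

## 1 Introduction

We write $\mathcal S^+(m)$ for the cone of positive definite matrices of order $m$, $\mathcal S^N(m)$ for its closure, and $I_m$ or $I$ for the identity. The column space of $M$ is $\mathcal C(M)$. The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm, and $\|x\|_A^2=x^\top Ax$. A function is *invariant along* $e$ if adding a multiple of $e$ to its argument never changes its value.

Consider the general linear model
$$y=X\beta+\varepsilon,\qquad \mathrm E[\varepsilon]=0,\qquad \mathrm{Cov}(\varepsilon)=\sigma^2\Omega,$$
where $X$ is an $n\times k$ matrix of rank $k<n$ and $\Omega\in\mathcal S^+(n)$. Put $N=I_n-X(X^\top X)^{-1}X^\top$. By a *penalty* we mean a convex function $p:\mathbb R^k\to[0,\infty)$ that vanishes exactly at the origin. Unpenalized coefficients are covered in Remark 1. For $\Phi\in\mathcal S^+(n)$ and $\lambda>0$, let
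$$\hat\beta(\Phi,\lambda p)=\operatorname*{arg\,min}_{\beta}\{\|y-X\beta\|_{\Phi^{-1}}^2+\lambda p(\beta)\},\qquad RSS(\Phi,\lambda p)=\|y-X\hat\beta(\Phi,\lambda p)\|_{\Phi^{-1}}^2 .$$
The quadratic forms $p(\beta)=\beta^\top K\beta$ give general ridge estimators. Our subject is the equality
$$RSS(\Omega,\lambda p)=RSS(I_n,\lambda p)\quad\text{for any } y\in\mathbb R^n, \tag{1.1}$$
regarded as an equation for $\Omega$. A solution other than $I_n$ is called *nontrivial*.

Without penalization, Rao (1967) and Kruskal (1968) characterized the equality of the two estimators, and Kariya (1980) found a condition for (1.1) that amounts to $N\Omega N=N$. For $K\in\mathcal S^+(k)$, Tsukuda and Kurata (2020, Corollary 5) proved that the two ridge estimators and their residual sums of squares cannot both agree unless $\Omega=I_n$. Mukasa and Tsukuda (2025) studied the residual sums of squares alone. Their Corollary 4.3 reduces (1.1) to a nonlinear matrix equation, and their Example 3 exhibits a nontrivial solution. Mukasa (2025) treated the corresponding problem for Bayes linear estimators. All of these results concern linear estimators, for which (1.1) is an identity between matrices.

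The example of Mukasa and Tsukuda shows that the ridge residual sum of squares, as a function of $y$, does not determine $\Omega$ even when every coefficient is penalized. Is this a general effect of shrinkage, or is it peculiar to ridge?

To state the answer, define for $\kappa>0$ the subspace
$$\mathcal E_\kappa=\{e\in\mathbb R^k:\ \beta\mapsto p(\beta)-\kappa\|X\beta\|^2\text{ is invariant along }e\}.$$
Its nonzero elements are called *ridge directions*. For $p(\beta)=\beta^\top K\beta$ they are the eigenvectors of $(X^\top X)^{-1}K$. We shall see that the spaces $X\mathcal E_\kappa$ are mutually orthogonal. Consider the matrices
$$\Omega=I_n+\sum_{\kappa}\Big(\frac1{\lambda^2\kappa^2}-1\Big)\Pi_\kappa, \tag{1.2}$$
where each $\Pi_\kappa$ is the orthogonal projector onto an arbitrary subspace of $X\mathcal E_\kappa$.

In Section 3 we prove, for every penalty and every design, that these are exactly the solutions of (1.1) when $\lambda$ is small. In Section 4 we treat general $\lambda$ and characterize general ridge estimators. The difficulty is that $\Omega$ may degenerate as $\lambda\to0$, while $p$ need be neither differentiable nor strictly convex. Our main tool is the relation between the gradient flow of a convex function and a second-order system driven by its slope, due to Boulmezaoud, Cieutat and Daniilidis (2018) for $C^2$ functions. Section 2 develops a partial, nonsmooth form of that relation. Examples are given in Section 5.

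## 2 Preliminaries

Put $f=p/2$, with conjugate $f^*$ and subdifferential $\partial f$. We use standard convex analysis (Rockafellar, 1970), in particular that $\partial f$ is monotone, locally bounded and has a closed graph. Let $c_0=\min_{\|\beta\|=1}f(\beta)>0$. Since $f(\beta)\ge c_0\|\beta\|$ for $\|\beta\|\ge1$,
$$\text{every } v \text{ with } \|v\|\le c_0 \text{ lies in } \partial f(\beta) \text{ for some } \|\beta\|\le1. \tag{2.1}$$

For $\Gamma\in\mathcal S^+(k)$ and $b\in\mathbb R^k$, let
$$u_\Gamma(b)=\min_\beta\{f(\beta)+\tfrac12\|b-\beta\|_{\Gamma^{-1}}^2\}=\max_v\{b^\top v-f^*(v)-\tfrac12\|v\|_\Gamma^2\}.$$
The optimizers form the unique pair satisfying
$$b=\beta+\Gamma v,\qquad v\in\partial f(\beta),$$
which we call the *$\Gamma$-pair* of $b$. Its second member $v_\Gamma(b)=\nabla u_\Gamma(b)$ is $\|\Gamma^{-1}\|$-Lipschitz and vanishes only at $b=0$. Because $f(\beta)\le f(b)$, the $\Gamma$-pairs of a bounded set are bounded uniformly in $\Gamma$. Hence $u_\Gamma\to f$ locally uniformly as $\Gamma\to0$. Finally, put
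$$R_\Gamma(b)=\|v_\Gamma(b)\|_\Gamma^2 .$$

The first lemma extends the reduction in Corollary 4.3 of Mukasa and Tsukuda (2025).

**Lemma 2.1.** *The equality (1.1) holds if and only if $\Omega=N+\lambda^{-1}X\Gamma X^\top$ for some $\Gamma\in\mathcal S^+(k)$ with $R_\Gamma=R_{\lambda(X^\top X)^{-1}}$.*

*Proof.* Let $\Gamma=\lambda(X^\top\Omega^{-1}X)^{-1}$, and let $\hat\beta(\Omega,0)$ and $RSS(\Omega,0)$ be the unpenalized quantities. The Pythagorean identity gives
$$RSS(\Omega,\lambda p)=RSS(\Omega,0)+\lambda R_\Gamma(\hat\beta(\Omega,0)).$$
On $y+\mathcal C(X)$, this function has the unique minimizer $y-X\hat\beta(\Omega,0)$ and the minimum $RSS(\Omega,0)$. Thus (1.1) forces $\hat\beta(\Omega,0)=\hat\beta(I_n,0)$ and $RSS(\Omega,0)=RSS(I_n,0)$ for all $y$. Together, these identities are equivalent to $X^\top\Omega^{-1}N=0$ and $N\Omega^{-1}N=N$, that is, to the stated form of $\Omega$. When they hold, (1.1) is equivalent to $R_\Gamma=R_{\lambda(X^\top X)^{-1}}$. ∎

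A linear change of $\beta$ affects neither (1.1) nor (1.2), so in proofs we assume $X^\top X=I_k$ unless $X$ varies. Then $e\in\mathcal E_\kappa$ satisfies
$$f(\beta+e)=f(\beta)+\kappa e^\top\beta+f(e),\qquad f(e)=\kappa\|e\|^2/2 .$$
Expanding $f(e+e')$ in two ways shows that the spaces $\mathcal E_\kappa$ are mutually orthogonal. Let $\mathcal E$ be their sum. We obtain
$$f(x+z)=\tfrac12x^\top Kx+f_0(z),\qquad x\in\mathcal E,\ z\in\mathcal E^\perp, \tag{2.2}$$
where $K$ acts as $\kappa$ on $\mathcal E_\kappa$ and $f_0=f|_{\mathcal E^\perp}$ has no ridge direction. In terms of Lemma 2.1, the form (1.2) becomes
$$\Gamma=\lambda I+\sum_\kappa\Big(\frac1{\lambda\kappa^2}-\lambda\Big)P_\kappa, \tag{2.3}$$
with $P_\kappa$ the orthogonal projector onto a subspace of $\mathcal E_\kappa$.

If $f(\beta)=\frac12\beta^\top W^{-1}\beta$, then $R_\Gamma(b)=b^\top Q_W(\Gamma)b$, where
$$Q_W(\Gamma)=(W+\Gamma)^{-1}\Gamma(W+\Gamma)^{-1}.$$
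This leads to an elementary case of the matrix equation studied by Engwerda, Ran and Rijkeboer (1993).

**Lemma 2.2.** *Let $W\in\mathcal S^N(k)$. For each orthogonal projector $P$ with $PW=WP$ and $\mathcal C(P)\subset\mathcal C(W)$, the matrix*
$$\Gamma_P(\lambda)=\lambda(I-P)+\lambda^{-1}W^2P$$
*solves $Q_W(\Gamma)=Q_W(\lambda I)$. There is no other solution in $\mathcal S^+(k)$ unless $\lambda^2$ is the product of two distinct eigenvalues of $W$.*

*Proof.* After inversion, the equation reads $\Gamma+W\Gamma^{-1}W=\lambda I+\lambda^{-1}W^2$, which $\Gamma_P(\lambda)$ satisfies. Every solution acts as $\lambda I$ on the kernel of $W$, so we may assume that $W$ is nonsingular. Then $B=W^{-1/2}\Gamma W^{-1/2}$ satisfies
$$B+B^{-1}=\lambda W^{-1}+\lambda^{-1}W .$$
Outside the excluded case, the right side has the same eigenspaces as $W$, and $B$ preserves them. On the eigenspace where $W=\omega I$, the eigenvalues of $B$ lie in $\{\lambda/\omega,\omega/\lambda\}$. Those of $\Gamma$ therefore lie in $\{\lambda,\omega^2/\lambda\}$. ∎

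Let $g(b)$ be the element of least norm in $\partial f(b)$, and let $s(b)=\|g(b)\|$ be the *slope* of $f$. The next lemma is a simple case of the epi-convergence of slopes; see Daniilidis, Salas and Tapia-García (2023) for the general theory.

**Lemma 2.3.** *Let $\lambda_j\to0$, $L_j\to I$ and $\rho_j=R_{\lambda_jL_j}/\lambda_j$. The functions $\rho_j$ are uniformly bounded on bounded sets, $\rho_j(b)\to s(b)^2$, and $\liminf\rho_j(b_j)\ge s(b)^2$ whenever $b_j\to b$.*

*Proof.* We have $\rho_j(b_j)=\|v_j\|_{L_j}^2$, where $v_j=v_{\lambda_jL_j}(b_j)$ is bounded and has all its cluster points in $\partial f(b)$. If $b_j=b$, monotonicity gives $(g(b)-v_j)^\top L_jv_j\ge0$, so $\|v_j\|_{L_j}\le\|g(b)\|_{L_j}$. ∎

Ridge directions can be recognized from the slope. For a subspace $V$ and $z\in V^\perp$, let $M(z)$ be the set of minimizers of $x\mapsto f(x+z)$ on $V$. These sets are nonempty, compact, convex and locally bounded in $z$.

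**Lemma 2.4.** *(i) Suppose that*
$$s(x+z)^2=\min_{m\in M(z)}\|x-m\|_A^2+\gamma(z),\qquad x\in V,\ z\in V^\perp, \tag{2.4}$$
*for a function $\gamma$ and a matrix $A\in\mathcal S^N(k)$ with $\mathcal C(A)\subset V$. Then $V\subset\mathcal E$.*

*(ii) If $\kappa>0$ and $s^2-2\kappa f$ is invariant along a unit vector $e$, then $e\in\mathcal E_\kappa$.*

*Proof.* For each $b$ there is a Lipschitz curve $c$ on $[0,\infty)$ that starts at $b$, has right derivative $-g(c(t))$ at every $t$, and tends to the minimizer $0$ (Brézis, 1973, Theorem 3.1; Bruck, 1975). Any Lipschitz curve $a$ satisfies $(f\circ a)'=g(a)^\top\dot a$ almost everywhere. Therefore
$$f(a(0))-f(a(\tau))\le\frac12\int_0^\tau\{\|\dot a\|^2+s(a)^2\}\,dt, \tag{2.5}$$
with equality for $a=c$.

Let $P$ be the orthogonal projector onto $V$, and put $x(t)=Pc(t)$. Suppose that $s^2$ is differentiable on every translate of $V$, with a locally bounded partial gradient $2h$. By (2.5), $c$ minimizes the integral among the curves $c+\phi$, where $\phi$ is smooth, $V$-valued and zero at both ends. Dominated convergence gives $\int_0^\tau\{\dot x^\top\dot\phi+h(c)^\top\phi\}\,dt=0$. Hence $\dot x$ is locally Lipschitz and
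$$\dot x(t)=-Pg(c(t))\ \text{ for all }t\ge0,\qquad \ddot x=h(c)\ \text{ almost everywhere}. \tag{2.6}$$
If $b$ minimizes $f$ on $b+V$, then (2.5) also allows $\phi(0)$ to be arbitrary, and we obtain $\dot x(0)=0$.

(i) Taking $z=0$ gives $\|x\|_A=s(x)$, so $A$ is positive definite on $V$. Thus (2.6) applies with $h(x+z)=A(x-m)$, where $m$ is the $A$-nearest point of $M(z)$ to $x$. Write $c=x+z$ and invert $A$ on $V$. Then
$$\frac12\frac d{dt}\|\dot x\|_{A^{-1}}^2=g(c)^\top(m-x)\le f(m+z)-f(x+z)\le0 .$$
Start the curve at $m_0+z_0$ with $m_0\in M(z_0)$. Since $\dot x(0)=0$, we get $x\equiv m_0$, and $c(t)\to0$ forces $m_0=0$. So $M(z)=\{0\}$ for every $z$.

For an arbitrary starting point $b$, we now have $\ddot x=Ax$ with $x$ bounded. Hence $x(t)=\exp(-tA^{1/2})Pb$, and $Pg(b)=A^{1/2}b$. If $e\in V$ and $A^{1/2}e=\kappa e$, this gives $e^\top g(b)=\kappa e^\top b$ for all $b$. Integration along lines parallel to $e$ shows that $e\in\mathcal E_\kappa$. Such vectors span $V$.

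(ii) The slope is continuous on each line parallel to $e$. So is $g$, because $\partial f$ has a closed graph and its element of least norm is unique (compare Boulmezaoud, Daniilidis and Lê, 2026, Proposition 3.1). Thus $f$ is differentiable on these lines, and (2.6) applies with $V=\mathbb Re$ and $h=\kappa Pg$. It gives $\ddot x=-\kappa\dot x$. Since $x(t)\to0$, the constant $\dot x+\kappa x$ is zero. At $t=0$ we again obtain $e^\top g(b)=\kappa e^\top b$. ∎

The next two propositions concern sequences $\lambda_j>0$ and $L_j,\Gamma_j\in\mathcal S^+(k)$ such that
$$\lambda_j\to0,\qquad L_j\to I,\qquad R_{\Gamma_j}=R_{\lambda_jL_j}. \tag{2.7}$$

**Proposition 2.5.** *If (2.7) holds and $G_j=\Gamma_j/\lambda_j$ is bounded, then $G_j=L_j$ for all large $j$.*

*Proof.* Otherwise, along a subsequence, $\epsilon_j=\|G_j-L_j\|>0$, $G_j\to G$, and $D_j=(G_j-L_j)/\epsilon_j\to D\ne0$. Fix $\beta_0$ and put $C=\partial f(\beta_0)$. We show that $v^\top Dv=0$ on $C$. Since $\beta_0$ is arbitrary, (2.1) then gives the contradiction $D=0$.

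The functions $f_j(\xi)=\{f(\beta_0+\lambda_j\xi)-f(\beta_0)\}/\lambda_j$ converge locally uniformly to the support function of $C$. Put
$$U_j(x)=\max_v\{x^\top v-f_j^*(v)-\tfrac12\|v\|_{L_j}^2\},$$
and define $\tilde U_j$ likewise with $G_j$. The maximizers, which are also the gradients, are
$$v_j(x)=v_{\lambda_jL_j}(\beta_0+\lambda_jx),\qquad w_j(x)=v_{\Gamma_j}(\beta_0+\lambda_jx).$$
They are bounded on $\|x\|\le1/\lambda_j$ by a constant independent of $j$. For fixed $x$, their cluster points lie in $C$.

Let $\delta_j=(U_j-\tilde U_j)/\epsilon_j$, $\psi_j=f_j^*\circ v_j$ and $\tilde\psi_j=f_j^*\circ w_j$. By (2.7), $\|v_j\|_{L_j}=\|w_j\|_{G_j}$, and so
$$x^\top\nabla\delta_j-\delta_j=(\psi_j-\tilde\psi_j)/\epsilon_j . \tag{2.8}$$
We claim that the right side tends to zero as a distribution. With $\xi=x-L_jv_j(x)$ we have $v_j(x)\in\partial f_j(\xi)$. Hence
$$0\le\psi_j(x)=v_j(x)^\top\xi-f_j(\xi)\le f_j(2\xi)-2f_j(\xi),$$
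and $\psi_j\to0$ locally uniformly. The map $F_j(x)=x+\epsilon_jD_jv_j(x)$ satisfies $w_j\circ F_j=v_j$ and has the Lipschitz inverse $x\mapsto x-\epsilon_jD_jw_j(x)$. The $v_j$ are uniformly Lipschitz, so $|\det\nabla F_j|=1+O(\epsilon_j)$. For a smooth, compactly supported $\phi$, a change of variables gives
$$\int\phi\,(\tilde\psi_j-\psi_j)\,dx=\int\{(\phi\circ F_j)|\det\nabla F_j|-\phi\}\,\psi_j\,dx=o(\epsilon_j),$$
because the factor in braces is $O(\epsilon_j)$ and vanishes outside a fixed ball. This proves the claim.

Evaluating each objective at the maximizer of the other gives
$$\tfrac12w_j^\top D_jw_j\le\delta_j\le\tfrac12v_j^\top D_jv_j . \tag{2.9}$$
Since $f_j^*\ge0$ with equality on $C$, the functions $U_j$ and $\tilde U_j$ converge pointwise to
$$U(x)=\max_{v\in C}\{x^\top v-\tfrac12\|v\|^2\},\qquad \tilde U(x)=\max_{v\in C}\{x^\top v-\tfrac12\|v\|_G^2\},$$
and cluster points of the maximizers are maximizers. If $G\ne I$, then $\delta_j\to\delta=(U-\tilde U)/\|G-I\|$. If $G=I$, both $v_j$ and $w_j$ converge to the Euclidean projection $\pi$ onto $C$, and (2.9) gives $\delta_j\to\delta=\frac12\pi^\top D\pi$.

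In either case $\delta$ is continuous and, by (2.9), bounded. Dominated convergence in (2.8) gives $x^\top\nabla\delta=\delta$ in distributions. Thus $\delta$ is positively homogeneous of degree one, and being bounded it vanishes. If $G=I$, this says that $v^\top Dv=0$ on $C$. If $G\ne I$, taking conjugates in $U=\tilde U$ gives the same conclusion. ∎

**Proposition 2.6.** *Assume (2.7). Let $P_j$ be the orthogonal projector onto the span of the eigenvectors of $\Gamma_j$ with eigenvalues greater than $1$. Then $\Gamma_j(I-P_j)=O(\lambda_j)$, and a subsequence of $P_j$ converges to the projector onto a subspace $V\subset\mathcal E$.*

*Proof.* Let $\rho_j=R_{\Gamma_j}/\lambda_j$, to which Lemma 2.3 applies. We verify (2.4) in four steps.

*Step 1: the eigenvalues.* Let $\Gamma_je=\mu e$ with $\|e\|=1$. By (2.1), $v=c_0e/(1+\mu)$ lies in $\partial f(\beta)$ for some $\|\beta\|\le1$. Since $\|\beta+\mu v\|\le1+c_0$,
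$$c_0^2\mu/(1+\mu)^2=\lambda_j\rho_j(\beta+\mu v)=O(\lambda_j).$$
Thus $\min(\mu,1/\mu)=O(\lambda_j)$, and the matrices
$$A_j=\lambda_j^{-1}\Gamma_j^{-1}P_j,\qquad G_j=\lambda_j^{-1}\Gamma_j(I-P_j)$$
are bounded. Pass to a subsequence along which $(P_j,A_j,G_j)\to(P,A,G)$, and put $V=\mathcal C(P)$.

*Step 2: a lower bound.* Let $\bar f(z)=\min_{x\in V}f(x+z)$ on $V^\perp$. For $m\in V$ and $w\in V^\perp$, we have $w\in\partial f(m+z)$ if and only if $m\in M(z)$ and $w\in\partial\bar f(z)$. Fix $z\in V^\perp$ and put
$$\gamma=\gamma(z)=\min_{w\in\partial\bar f(z)}\|w\|_G^2 .$$
Let $b_j\to x+z$ with $x\in V$. Let $(\beta_j,w_j)$ be the $\Gamma_j$-pair of $b_j$, and put $r_j=b_j-\beta_j=\Gamma_jw_j$. Then
$$P_jw_j=\lambda_jA_jr_j,\qquad (I-P_j)r_j=\lambda_jG_jw_j,\qquad \rho_j(b_j)=\|r_j\|_{A_j}^2+\|w_j\|_{G_j}^2 . \tag{2.10}$$
So every cluster point of the pairs has the form $(m+z,w)$ with $m\in M(z)$ and $w\in\partial\bar f(z)$. Along the corresponding subsequence,
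$$\rho_j(b_j)\to\|x-m\|_A^2+\|w\|_G^2 . \tag{2.11}$$
Taking $b_j=x+z$ proves the inequality $\ge$ in (2.4).

*Step 3: a comparison.* Call $m\in M(z)$ *good* if, along some subsequence, there are $b_j\to m+z$ with $\rho_j(b_j)\to\gamma$. Given such a sequence and $x\in V$, let $b_j'=b_j+P_j(x-m)$. Pass to a subsequence on which the pairs of $b_j$ and $b_j'$ converge to $(m_0+z,w)$ and $(m'+z,w')$. By (2.11), $A(m-m_0)=0$ and $\|w\|_G^2=\gamma$.

Let $\Delta$ denote a primed quantity minus the unprimed one. Since $(I-P_j)\Delta b_j=0$, monotonicity and (2.10) give
$$0\le\lambda_j^{-1}\Delta w_j^\top\Delta\beta_j=\Delta r_j^\top A_j\Delta\beta_j-\|\Delta w_j\|_{G_j}^2 .$$
In the limit, $\|w'-w\|_G^2\le(x-m')^\top A(m'-m)$. Together with Lemma 2.3 and (2.11), this yields
$$\|x-m'\|_A^2+\|w'-w\|_G^2\le\|x-m\|_A^2,\qquad s(x+z)^2\le\|x-m'\|_A^2+\|w'\|_G^2 .$$
By the triangle inequality,
$$s(x+z)\le\sqrt\gamma+\|x-m\|_A\quad\text{for every good } m. \tag{2.12}$$
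If the good point $m$ also minimizes $\|x-m\|_A$ over $M(z)$, then $\|w'-w\|_G=0$, and we obtain the inequality $\le$ in (2.4). It remains to show that every point of $M(z)$ is good.

*Step 4: all points are good.* Choose $w^*\in\partial\bar f(z)$ with $\|w^*\|_G^2=\gamma$. Let $\beta_j$ minimize
$$f(\beta)+\tfrac12\|(I-P_j)(z+w^*-\beta)\|^2 .$$
Comparison with $\beta=0$ shows that $\beta_j$ is bounded. Moreover, $w_j=(I-P_j)(z+w^*-\beta_j)$ lies in $\partial f(\beta_j)$. A cluster point of $(\beta_j,w_j)$ has the form $(m^*+z',w)$ with $m^*\in M(z')$, $w\in\partial\bar f(z')$ and $z'+w=z+w^*$. Monotonicity of $\partial\bar f$ forces $z'=z$ and $w=w^*$. The points $b_j=\beta_j+\Gamma_jw_j=\beta_j+\lambda_jG_jw_j$ now show that $m^*$ is good.

Let $m\in M(z)$ and $m_t=m^*+t(m-m^*)$ for $0<t<1$. The function $f$ is constant on the segment from $m^*+z$ to $m+z$, so $\partial f(m_t+z)\subset\partial f(m+z)$. By (2.12),
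$$s(m+z)\le s(m_t+z)\le\sqrt\gamma+t\|m-m^*\|_A .$$
Letting $t\to0$ and using Step 2, we get $s(m+z)^2=\gamma$. Hence $\rho_j(m+z)\to\gamma$, and $m$ is good. This proves (2.4), and Lemma 2.4 (i) gives $V\subset\mathcal E$. ∎

## 3 Equality between residual sums of squares for small tuning parameters

Our first main result imposes no further condition on the penalty or the design.

**Theorem 3.1.** *Let $p$ be a penalty. For every $\lambda>0$, each matrix of the form (1.2) satisfies (1.1). There is $\lambda_0=\lambda_0(X,p)>0$ such that, for $0<\lambda<\lambda_0$, no other $\Omega\in\mathcal S^+(n)$ satisfies (1.1).*

*Proof.* Use the decomposition (2.2), put $W=K^{-1}$ on $\mathcal E$, and partition $\Gamma$ according to $\mathcal E\oplus\mathcal E^\perp$. A superscript $0$ refers to $f_0$. If $\Gamma_{12}=0$, then
$$R_\Gamma(x,z)=x^\top Q_W(\Gamma_{11})x+R^0_{\Gamma_{22}}(z). \tag{3.1}$$
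The first assertion follows from Lemmas 2.1 and 2.2.

If the second assertion fails, there are $\lambda_j\to0$ and matrices $\Gamma_j$, none of the form (2.3), with $R_{\Gamma_j}=R_{\lambda_jI}$. We pass to the subsequence of Proposition 2.6 and first show that $\Gamma_j$ is block diagonal for large $j$. This is vacuous if $\mathcal E$ or $\mathcal E^\perp$ is zero. Omitting the index $j$, put
$$J=(W+\Gamma_{11})^{-1},\qquad T=\Gamma_{21}J,\qquad S=\Gamma_{22}-\Gamma_{21}J\Gamma_{12}.$$
For $z\in\mathcal E^\perp$, the positive definite matrix $S$ satisfies
$$\|z\|_S^2=\min_{a\in\mathcal E}\{\|a+z\|_\Gamma^2+\|a\|_W^2\}.$$
Since $V\subset\mathcal E$, we have $P_jz\to0$. For large $j$, $P_j$ maps $V$ onto $\mathcal C(P_j)$ with a uniformly bounded inverse. So there are $a_j\in V$ with $a_j\to0$ and $P_j(a_j+z)=0$. Then $\|a_j+z\|^2_{\Gamma_j}=O(\lambda_j)$, which proves that $S_j\to0$.

Let $w=v_S^0(z)=\nabla u^0_S(z)$. Substitution in the definition of a $\Gamma$-pair shows that
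$$v_\Gamma(x,z+Tx)=(Jx-T^\top w,\ w).$$
Since $\Gamma_{12}-\Gamma_{11}T^\top=WT^\top$, it follows that
$$R_\Gamma(x,z+Tx)=R_\Gamma(0,z)+2(TWJx)^\top w+\|Jx\|_{\Gamma_{11}}^2 . \tag{3.2}$$

Suppose that $T\ne0$ for infinitely many $j$. The matrix $WJ$ is diagonalizable with positive eigenvalues, so there is $x$ with $WJx=\theta x$, $\theta>0$ and $e=Tx\ne0$. Replace $x$ by $tx$ in (3.2), and use $R_\Gamma=R_{\lambda I}$ and (3.1). This gives
$$R^0_{\lambda I}(z+te)=R^0_{\lambda I}(z)+2t\theta\,e^\top\nabla u_S^0(z)+O(t^2)$$
for every $z$. Thus $R^0_{\lambda I}-2\theta u^0_S$ is invariant along $e$.

Restore the index, normalize $e_j$, and assume that $e_j\to e$. Put $\rho_j=R^0_{\lambda_jI}/\lambda_j$, $u_j=u^0_{S_j}$ and $\kappa_j=\theta_j/\lambda_j$. Then
$$(\rho_j-2\kappa_ju_j)(z+te_j)=(\rho_j-2\kappa_ju_j)(z), \tag{3.3}$$
and $u_j\to f_0$ locally uniformly. In particular, $\rho_j(e_j)=2\kappa_ju_j(e_j)$. Both $f_0(e)$ and $s^0(e)$ are positive, so Lemma 2.3 shows that a subsequence of $\kappa_j$ converges to some $\kappa\in(0,\infty)$. Applying Lemma 2.3 to (3.3), we obtain
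$$s^0(z+te)^2-2\kappa f_0(z+te)\le s^0(z)^2-2\kappa f_0(z)$$
for all $z$ and all real $t$. Equality follows by symmetry. By Lemma 2.4 (ii), $e$ is a ridge direction of $f_0$, which is impossible.

Therefore $\Gamma_{12}=0$ for large $j$, and (3.1) gives
$$Q_W(\Gamma_{11})=Q_W(\lambda_jI),\qquad R^0_{\Gamma_{22}}=R^0_{\lambda_jI}.$$
Since $f_0$ has no ridge direction, Proposition 2.6 applied to $f_0$ shows that $\Gamma_{22}/\lambda_j$ is bounded along a subsequence. Proposition 2.5 then gives $\Gamma_{22}=\lambda_jI$ for its large indices. Once $\lambda_j$ is below every eigenvalue of $W$, Lemma 2.2 describes $\Gamma_{11}$. Hence $\Gamma_j$ has the form (2.3), a contradiction. ∎

A ridge direction in $\mathcal E_\kappa$ produces a nontrivial matrix (1.2) whenever $\lambda\kappa\ne1$. The question of Section 1 is therefore answered as follows.

**Corollary 3.2.** *For a penalty $p$ and a design $X$, the following are equivalent:*

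*(i) (1.1) has nontrivial solutions for arbitrarily small $\lambda$;*

*(ii) (1.1) has a nontrivial solution for every $\lambda>0$, with at most one exception;*

*(iii) $p$ has a ridge direction.*

Smallness of $\lambda$ is measured relative to $X^\top X$, so the argument also covers the usual large-sample regime.

**Corollary 3.3.** *Let $X_n$ be $n\times k$ designs with $X_n^\top X_n/n\to H\in\mathcal S^+(k)$, and let $0<\lambda_n=o(n)$. Suppose that no function $p(\beta)-\kappa\|\beta\|_H^2$ with $\kappa>0$ is invariant along a nonzero vector. Then, for all large $n$, (1.1) for $(X_n,\lambda_n)$ holds only when $\Omega=I_n$.*

*Proof.* Change $\beta$ so that $H=I$. By Lemma 2.1, a sequence of solutions satisfies (2.7) with parameters $\lambda_n/n$ and $L_n=n(X_n^\top X_n)^{-1}$. Here $\mathcal E=\{0\}$, so Propositions 2.6 and 2.5 exclude an infinite sequence of nontrivial solutions. ∎

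**Remark 1.** Let $p\ge0$ be convex with zero set a subspace $V_0$, as when the intercept is unpenalized or $K$ is singular. Then $p$ is invariant along $V_0$. Let the columns of $B$ form an orthonormal basis of $(XV_0)^\perp$. Minimizing over $V_0$ first turns (1.1) into the same equality for the data $B^\top y$, the design $B^\top X$ restricted to $V_0^\perp$, and the matrix $B^\top\Omega B$. Our results then describe $B^\top\Omega B$, and the rest of $\Omega$ is free. For $p=0$ this gives Kariya's condition.

## 4 General tuning parameters and a characterization of general ridge estimators

To go beyond small $\lambda$, we assume that the conjugate of $f=p/2$ has a quadratic scaling limit. That is, for some $t_j>0$ and $W\in\mathcal S^N(k)$,
$$t_j^{-2}f^*(t_jv)\to\tfrac12v^\top Wv\quad\text{for every } v\in\mathbb R^k. \tag{4.1}$$

**Remark 2.** The left side of (4.1) is the conjugate of $t_j^{-2}f(t_j\,\cdot)$. Hence (4.1) holds with $W=K^{-1}$ if $p(\beta)=\beta^\top K\beta+o(\|\beta\|^2)$ at the origin with $K\in\mathcal S^+(k)$. It holds with $W=0$ if $p(\beta)/\|\beta\|^2\to\infty$ at the origin or at infinity. These cases include the Huber, lasso, group lasso, elastic net and convex bridge penalties.

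Our second main result is the following.

**Theorem 4.1.** *Suppose that $p$ satisfies (4.1) and that the nonzero eigenvalues of $XWX^\top$ are simple. There is a set $\Lambda\subset(0,\infty)$, with finitely many points in each bounded interval, such that for $\lambda\notin\Lambda$ the equality (1.1) holds if and only if $\Omega$ has the form (1.2).*

*Proof.* The vectors $v_\Gamma(t_jb)/t_j$ are bounded and maximize $b^\top v-t_j^{-2}f^*(t_jv)-\frac12\|v\|_\Gamma^2$. By convexity, the convergence in (4.1) is locally uniform, so these vectors tend to $(W+\Gamma)^{-1}b$. Consequently,
$$t_j^{-2}R_\Gamma(t_jb)\to b^\top Q_W(\Gamma)b .$$
Exclude the finitely many $\lambda$ whose square is a product of two distinct eigenvalues of $W$. By Lemma 2.2, every solution of $R_\Gamma=R_{\lambda I}$ is then some $\Gamma_P(\lambda)$. The simplicity assumption leaves finitely many $P$. For each of them, let
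$$Z_P=\{\lambda>0:\ R_{\Gamma_P(\lambda)}=R_{\lambda I}\}.$$

We claim that $Z_P$ either equals $(0,\infty)$ or has no accumulation point in $(0,\infty)$. Let $v=v_{I_k}$. The map $F_\Gamma(x)=x+(\Gamma-I)v(x)$ is a bi-Lipschitz bijection fixing $0$, and $v_\Gamma\circ F_\Gamma=v$. Wherever $v$ is differentiable, the Jacobian of $F_\Gamma$ is nonzero for all $\Gamma\in\mathcal S^+(k)$ and equals $1$ at $\Gamma=I$, so it is positive. Thus, for $a\in\mathbb R^k$,
$$\int R_\Gamma(b)e^{-\|b-a\|^2}db=\int v^\top\Gamma v\;e^{-(F_\Gamma-a)^\top(F_\Gamma-a)}\det\{I+(\Gamma-I)\nabla v\}\,dx .$$
The integrand on the right is holomorphic in the entries of $\Gamma$. We have $\|v(x)\|\le\|x\|$ and $\|\nabla v\|\le1$. For complex $\Gamma$ near a given point of $\mathcal S^+(k)$, the real part of $(F_\Gamma-a)^\top(F_\Gamma-a)$ is therefore at least $c_1\|x\|^2-c_2$ with $c_1>0$. It follows that the integral is real analytic on $\mathcal S^+(k)$.

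If $Z_P$ accumulates in $(0,\infty)$, the integrals for $\Gamma_P(\lambda)$ and $\lambda I$ thus agree for all $\lambda$ and $a$. Gaussian convolution is injective on continuous functions of polynomial growth, so $Z_P=(0,\infty)$. This proves the claim.

Now suppose that $Z_P$ has infinitely many points in a bounded interval. By the claim, it contains arbitrarily small $\lambda$. Choose one below $\lambda_0$ and below all nonzero eigenvalues of $W$. By Theorem 3.1, $\Gamma_P(\lambda)$ has the form (2.3). If $0\ne e\in\mathcal C(P)$ and $We=\omega e$, then $e$ is an eigenvector of $\Gamma_P(\lambda)$ with eigenvalue $\omega^2/\lambda\ne\lambda$. Hence $e\in\mathcal E_{1/\omega}$. It follows that $\Gamma_P(\lambda)$ has the form (2.3) for every $\lambda$. We may take $\Lambda$ to consist of the excluded values and the remaining sets $Z_P$. ∎

In the next statement, "almost every" refers to Lebesgue measure on the $n\times k$ matrices.

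**Corollary 4.2.** *Fix a penalty $p$ and any $\lambda>0$.*

*(i) The equality (1.1) has a nontrivial solution for almost every $X$ if and only if $p(\beta)=\beta^\top K\beta$ for some $K\in\mathcal S^+(k)$. In that case it has exactly $2^k$ solutions for almost every $X$.*

*(ii) If $p$ satisfies (4.1) and is not a quadratic form, then $I_n$ is the only solution for almost every $X$.*

*Proof.* Let $p(\beta)=\beta^\top K\beta$. For almost every $X$, the eigenvalues $\kappa_i$ of $(X^\top X)^{-1}K$ are distinct and satisfy $\lambda^2\kappa_i\kappa_l\ne1$ for all $i,l$. Lemmas 2.1 and 2.2 then give exactly $2^k$ solutions.

Now let $p$ be any other penalty. The vectors $e$ for which the distributional derivative $\partial_ep$ is a linear function, say $2\beta^\top Be$, form a proper subspace $\mathcal L$, and $B$ is linear on $\mathcal L$. A ridge direction lies in $\mathcal L$ and satisfies $Be=\kappa He$, where $H=X^\top X$. For given $(e,\kappa)$, this imposes $k$ independent linear conditions on $H$. The triples $(e,\kappa,H)$ with $\|e\|=1$ therefore form a manifold, possibly empty, of dimension
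$$\dim\mathcal L+k(k+1)/2-k<k(k+1)/2 .$$
Its projection to $\mathcal S^+(k)$ is a null set. Since $X\mapsto X^\top X$ is a submersion at matrices of full rank, $p$ has no ridge direction for almost every $X$.

The set of designs with a nontrivial solution is $\sigma$-compact, hence measurable. By Lemma 2.1, replacing $X$ by $tX$ has the same effect as replacing $\lambda$ by $\lambda/t^2$. Theorem 3.1 thus shows that almost every ray $\{tX:t>0\}$ contains a half-line of designs without a nontrivial solution. Polar coordinates give (i). Under (4.1), the simplicity assumption of Theorem 4.1 holds for almost every $X$. So almost every ray contains only countably many designs with a nontrivial solution, which gives (ii). ∎

## 5 Examples

**Example 1** (the exceptional values cannot be removed). Example 3 of Mukasa and Tsukuda (2025) has $\lambda=1$ and
$$X=\begin{pmatrix}1&1\\1&0\\0&1\end{pmatrix},\qquad p(\beta)=\sqrt3\,\|\beta\|^2 .$$
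The spaces $X\mathcal E_{\sqrt3}$ and $X\mathcal E_{1/\sqrt3}$ are spanned by $a=(0,1,-1)^\top$ and $c=(2,1,1)^\top$. For general $\lambda$, (1.2) becomes
$$\Omega=I_3+\eta_1\Big(\frac1{3\lambda^2}-1\Big)\frac{aa^\top}2+\eta_2\Big(\frac3{\lambda^2}-1\Big)\frac{cc^\top}6,\qquad\eta_1,\eta_2\in\{0,1\}.$$
By Lemma 2.2, there is no other solution when $\lambda\ne1$. Their matrix is $I_3-aa^\top/3$, the case $\lambda=1$ and $(\eta_1,\eta_2)=(1,0)$.

The value $\lambda=1$ is, however, exceptional. There the condition of Lemma 2.1 is $3\Gamma+\Gamma^{-1}=4I_2$. Its solutions are $I_2$, $I_2/3$, and the whole circle of matrices $(I_2+2ee^\top)/3$ with $\|e\|=1$. Thus neither the restriction $\lambda<\lambda_0$ nor the set $\Lambda$ can simply be dropped.

**Example 2** (a partly quadratic penalty). Let $X$ have columns $x_1,x_2$, and let $p(\beta)=\beta_1^2+|\beta_2|$. A ridge direction exists exactly when $x_1^\top x_2=0$. For small $\lambda$, a nontrivial solution exists only in this case, and it is
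$$\Omega=I_n+\Big(\frac{\|x_1\|^4}{\lambda^2}-1\Big)\frac{x_1x_1^\top}{\|x_1\|^2}.$$

**Example 3** (penalties that resemble ridge). For $k\ge2$, the penalty $(\sum_i|\beta_i|)^2$ is homogeneous of degree two, but it has a kink on some line in every direction. The Huber penalty equals $\|\beta\|^2$ near the origin, but grows linearly. Neither has a ridge direction for any $X$, so neither admits a nontrivial solution for small $\lambda$. For the Huber penalty, each ridge solution gives equal residual sums of squares for all $y$ near $0$. Nevertheless, if $X^\top X$ has simple eigenvalues, Theorem 4.1 shows that only $I_n$ satisfies (1.1) when $\lambda\notin\Lambda$.

**Example 4** (the zero set matters). Let $X^\top X=I_k$ and $p(\beta)=\max(\|\beta\|-1,0)^2$. This function vanishes on a ball and has no ridge direction. Direct minimization gives $R_{\mu I}(b)=\mu(1+\mu)^{-2}p(b)$, which is unchanged when $\mu$ is replaced by $1/\mu$. Hence $\Omega=N+\lambda^{-2}XX^\top$ satisfies (1.1) for every $\lambda$. Theorem 3.1 therefore fails for general convex zero sets.

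## 6 Concluding remarks

We determined all covariance matrices for which the weighted and unweighted residual sums of squares agree under an arbitrary convex penalty with a small tuning parameter. Every nontrivial solution comes from an exact ridge component of the penalty, and only general ridge estimators have such solutions for almost every design.

Two questions remain open. The first is whether Corollary 4.2 (ii) holds without (4.1), for instance for squared non-Euclidean norms. The second is whether a nontrivial solution at a single value of $\lambda$, however large, already forces a ridge direction.

## References

Boulmezaoud, T. Z., Cieutat, P., Daniilidis, A. (2018). Gradient flows, second-order gradient systems and convexity. *SIAM J. Optim.* **28**, 2049–2066.

Boulmezaoud, T. Z., Daniilidis, A., Lê, T. M. (2026). A convexity criterion via the De Giorgi slope. arXiv:2606.01154.

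Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Bruck, R. E. (1975). Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.* **18**, 15–26.

Daniilidis, A., Salas, D., Tapia-García, S. (2023). A slope generalization of Attouch theorem. arXiv:2311.10849.

Engwerda, J. C., Ran, A. C. M., Rijkeboer, A. L. (1993). Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$. *Linear Algebra Appl.* **186**, 255–275.

Kariya, T. (1980). Note on a condition for equality of sample variances in a linear model. *J. Amer. Statist. Assoc.* **75**, 701–703.

Kruskal, W. (1968). When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Ann. Math. Statist.* **39**, 70–75.

Mukasa, H. (2025). Bayes linear estimator in the general linear model. arXiv:2506.21192.

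Mukasa, H., Tsukuda, K. (2025). Equality between two general ridge estimators and equivalence of their residual sums of squares. *Statist. Papers* **66**, 27. Numbering follows arXiv:2405.20023.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1**, 355–372.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Tsukuda, K., Kurata, H. (2020). Covariance structure associated with an equality between two general ridge estimators. *Statist. Papers* **61**, 1069–1084. Numbering follows arXiv:1705.02761.
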